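\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}

\title{\bf\large THE MOVING BLOCK BOOTSTRAP IN LINEAR AND NONLINEAR PANEL MODELS: SHARP CONDITIONS FOR VALIDITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Fixed-effect estimators computed from $n$ units and $m$ periods are, in general, asymptotically biased. Higgins and Jochmans (2025) proved that the moving block bootstrap reproduces this bias in the linear model when $n/m$ has a finite limit, and conjectured that it also does so in nonlinear models. We prove the conjecture and find the exact range of validity in both cases. With blocks of length $q$, where $q\to\infty$ and $q=o(m)$, the bootstrap is consistent if $n/(mq^2)\to0$ and $nq/m^2\to0$. Unless certain bias constants vanish, both conditions are necessary, so that the threshold is $n=o(m^{5/3})$. The second condition stems from spurious variance, which we obtain in closed form. Normalizing the bootstrap weights removes this variance and extends validity to $n=o(m^3)$. No scheme that reweights the periods independently of the data, with weights of bounded third moment, can go further.
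\end{abstract}

\section{Introduction}

When a panel model has a separate parameter for each of $n$ units, and each unit is observed for $m$ periods, the estimator of the common parameter usually carries a bias of order $1/m$ (Nickell 1981; Hahn and Kuersteiner 2011). Its standard deviation is of order $1/\sqrt{nm}$. The bias thus matters as soon as $n$ is comparable to $m$, and it dominates in the wide panels that are typical of microeconomic work. It can be removed analytically or by a jackknife (Hahn and Kuersteiner 2011; Galvao and Kato 2014; Dhaene and Jochmans 2015; Higgins 2026).

One may instead leave the estimator as it is and take critical values from a bootstrap that has the same bias. Most results of this type need a model from which to simulate. Gon\c{c}alves and Kaffo (2015) use an autoregression, while Higgins and Jochmans (2024) and Xu, Miao, Dhaene and Beyhum (2026) use a likelihood. Gong and Kim (2026) allow unspecified serial correlation in a linear model with interactive effects, but require strictly exogenous regressors. The result closest to ours is Theorem 2 of Higgins and Jochmans (2025). Extending Gon\c{c}alves (2011), they show that the moving block bootstrap of K\"unsch (1989), applied to whole cross-sections, is consistent for the within-group estimator under feedback of unknown form. Their theorem is confined to the linear model and to sequences along which $n/m$ has a finite limit. They conjecture that it carries over to the nonlinear models of Hahn and Kuersteiner (2011).

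In this paper we remove both restrictions. We treat the linear model, under the moment, mixing and rank conditions of Higgins and Jochmans (2025), together with smooth nonlinear M-estimators. For block lengths with $q\to\infty$ and $q=o(m)$, we show that the bootstrap is consistent if
\begin{equation}\label{eq:rate}
\frac{n}{mq^2}\to0\qquad\text{and}\qquad\frac{nq}{m^2}\to0 .
\end{equation}
Both conditions hold automatically when $n/m$ is bounded, which proves the conjecture. They are also necessary whenever two bias constants are non-zero, as they are in a first-order autoregression. A valid block length then exists if and only if $n=o(m^{5/3})$.

The first condition in \eqref{eq:rate} reflects the familiar loss of dependence at the joints between blocks. The second has a different origin. The bias in a bootstrap sample depends on how much the selected blocks overlap. The overlap is random and is shared by all units, so it does not average out over the cross-section, and it makes the bootstrap distribution too wide. Our formula for this effect accounts for the conservative intervals in the simulations of Higgins and Jochmans (2025).

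The overlap is known in each draw, and its effect can be undone by rescaling the bootstrap weights. The resulting procedure needs only the first condition in \eqref{eq:rate}, and so can be used whenever $n=o(m^3)$. This is the range that Heller and Jochmans (2026) take as the benchmark for bias correction and for a bootstrap that is not iterated. The moving block bootstrap falls well short of that benchmark, while its normalized version attains it. We also show that the range cannot be enlarged by any other choice of data-independent weights on the periods, subject to a moment bound.

The paper proceeds as follows. Section 2 sets out the models and gives an expansion for fixed-effect estimators with weighted periods. Section 3 contains the main theorem. Section 4 deals with the normalized bootstrap and its optimality. Section 5 confronts the theory with existing simulation evidence, and Section 6 concludes. Proofs are collected in the Appendix.

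\section{Models with fixed effects}

We observe $(y_{it},x_{it})$ for $1\le i\le n$ and $1\le t\le m$, where $x_{it}$ may include lagged outcomes. The common parameter $\beta$ and the effects $\alpha_1,\ldots,\alpha_n$ are vectors of fixed dimension. They are estimated by maximizing
$$
\sum_{i=1}^n\sum_{t=1}^m\ell_{it}(b,a_i),\qquad \ell_{it}(b,a)\coloneqq\ell(y_{it},x_{it};b,a),
$$
and we write $\hat\beta$ for the estimator of $\beta$. The function $\ell$ need not be a log-likelihood. Limits are taken as $n,m\to\infty$, and all bounds in the assumptions are uniform in $i$ and $n$. Functions and derivatives written without arguments are evaluated at $(\beta,\alpha_i)$.

We consider two settings. The first is that of Higgins and Jochmans (2025), without their restriction on $n/m$.

\begin{assumption}[Linear model]\label{ass:lin}
We have $y_{it}=\alpha_i+x_{it}'\beta+\varepsilon_{it}$ with $\E(\varepsilon_{it})=0$ and $\E(x_{it}\varepsilon_{it})=0$, and $\ell_{it}(b,a)=-(y_{it}-a-x_{it}'b)^2/2$. For some $r>2$:

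\smallskip\noindent
(i) The moments of order $2r$ of $x_{it}$, $\varepsilon_{it}$ and $x_{it}\varepsilon_{it}$ are bounded.

\smallskip\noindent
(ii) The series $\{(x_{it},\varepsilon_{it})\}_t$ are independent across $i$, stationary, and strong mixing with coefficients $O(h^{-s})$ for some $s>4r/(r-2)$.
\end{assumption}

The second setting is patterned on Hahn and Kuersteiner (2011). It allows mixing at a polynomial rate and more than one effect per unit.

\begin{assumption}[Nonlinear model]\label{ass:non}
Maximization is over $b\in\mathcal B$ and $a_i\in\mathcal A$, where $\mathcal B$ and $\mathcal A$ are compact and convex. The points $(\beta,\alpha_i)$ lie in $\mathcal B\times\mathcal A$ and are bounded away from its boundary. For some $r>2$ and $\kappa\ge3$:

\smallskip\noindent
(i) The function $\ell_{it}(b,a)$ is five times continuously differentiable in $(b,a)$. It and its derivatives up to order five are bounded in absolute value on $\mathcal B\times\mathcal A$ by a variable $M_{it}=M(y_{it},x_{it})$ with bounded moments of order $\kappa r$.

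\smallskip\noindent
(ii) The series $\{(y_{it},x_{it})\}_t$ are independent across $i$, stationary, and strong mixing with coefficients $O(h^{-s})$ for some $s>2\kappa r/(r-2)$.

\smallskip\noindent
(iii) For each $\epsilon>0$, the loss $\E(\ell_{it}(\beta,\alpha_i)-\ell_{it}(b,a))$ is bounded below by a positive constant on $\{(b,a):|(b,a)-(\beta,\alpha_i)|\ge\epsilon\}$.

\smallskip\noindent
(iv) The eigenvalues of $-\E(\partial_{aa'}\ell_{it})$ are bounded away from zero.

\smallskip\noindent
(v) $n=o(m^\kappa)$.
\end{assumption}

\noindent
Part (v) only serves to make the estimated effects uniformly consistent. The sufficient conditions for bootstrap validity given below imply it with $\kappa=3$.

In either setting, let $J_i\coloneqq-\E(\partial_{aa'}\ell_{it})$ and
$$
\eta_{it}\coloneqq J_i^{-1}\partial_a\ell_{it},\qquad
\psi_{it}(b,a)\coloneqq\partial_b\ell_{it}(b,a)+\E(\partial_{ba'}\ell_{it})\,J_i^{-1}\,\partial_a\ell_{it}(b,a).
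$$
The variables $\eta_{it}$, $\psi_{it}$ and $\partial_{a'}\psi_{it}$ all have mean zero. The last assumption is a rank condition.

\begin{assumption}\label{ass:rank}
The matrices
$$
\varSigma_n\coloneqq-\frac1n\sum_{i=1}^n\E(\partial_{b'}\psi_{it}),\qquad
\varOmega_n\coloneqq\frac1n\sum_{i=1}^n\sum_{h\in\mathbb Z}\E(\psi_{it}\psi_{it+h}')
$$
have positive-definite limits $\varSigma$ and $\varOmega$.
\end{assumption}

\noindent
In the linear model $\psi_{it}=z_{it}\varepsilon_{it}$, where $z_{it}\coloneqq x_{it}-\E(x_{it})$, and Assumption \ref{ass:rank} is equivalent to the rank condition of Higgins and Jochmans (2025). We put $\varUpsilon\coloneqq\varSigma^{-1}\varOmega\varSigma^{-1}$.

The contribution of lag $h$ to the bias is
$$
\gamma_n(h)\coloneqq\varSigma_n^{-1}\,\frac1n\sum_{i=1}^n
\E\Big((\partial_{a'}\psi_{it})\,\eta_{it+h}+\frac12\sum_{j,k}\E(\partial_{a_ja_k}\psi_{it})\,\eta_{it,j}\,\eta_{it+h,k}\Big).
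$$
In the linear model the expectation reduces to $-\E(z_{it}\varepsilon_{it+h})$. With $\varLambda_q(h)\coloneqq\max\{1-|h|/q,0\}$, define
$$
B_n\coloneqq\sum_{h\in\mathbb Z}\gamma_n(h),\qquad
D_n\coloneqq\sum_{h\in\mathbb Z}|h|\,\gamma_n(h),\qquad
B_{n,q}\coloneqq\sum_{h\in\mathbb Z}\varLambda_q(h)\,\gamma_n(h).
$$
Our assumptions make $\sum_h(1+h^2)|\gamma_n(h)|$ bounded; see \eqref{eq:cov}. Hence $B_n$ and $D_n$ are bounded, and
\begin{equation}\label{eq:Bq}
B_{n,q}=B_n-D_n/q+O(q^{-2}).
\end{equation}

Each bootstrap in this paper amounts to attaching a weight to every period. We call a random vector $w=(w_1,\ldots,w_m)$ \emph{admissible} if it is independent of the data and
$$
\frac1m\sum_{t=1}^m w_t=1,\qquad\frac1m\sum_{t=1}^m|w_t|^3=O_P(1).
$$
Negative weights are allowed. Under Assumption \ref{ass:non}, $\hat\beta(w)$ is obtained from any measurable maximizer of $\sum_i\sum_tw_t\,\ell_{it}(b,a_i)$. Under Assumption \ref{ass:lin} it is the weighted within-group estimator, which solves the corresponding first-order conditions. Thus $\hat\beta=\hat\beta(\iota)$, where $\iota$ is the vector of ones. We set $w_t=0$ for $t\notin\{1,\ldots,m\}$ and write
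$$
\rho_h(w)\coloneqq\frac1m\sum_{t\in\mathbb Z}w_tw_{t+h}.
$$

\begin{theorem}\label{thm:exp}
Let Assumption \ref{ass:lin} or \ref{ass:non} hold, along with Assumption \ref{ass:rank}. For admissible $w$,
$$
\hat\beta(w)-\beta=\frac1{nm}\sum_{i=1}^n\sum_{t=1}^m w_t\,\varSigma_n^{-1}\psi_{it}
+\frac1m\sum_{h\in\mathbb Z}\rho_h(w)\,\gamma_n(h)+O_P\Big(\frac1{m\sqrt n}+\frac1{m^2}\Big).
$$
In particular, there is a random vector $Z\overset{L}{\to}N(0,\varUpsilon)$ such that
\begin{equation}\label{eq:sampling}
\sqrt{nm}\,(\hat\beta-\beta)=Z+\sqrt{n/m}\,B_n+O_P\big(m^{-1/2}+\sqrt{n/m^3}\big).
\end{equation}
\end{theorem}

\noindent
For bounded $n/m$, \eqref{eq:sampling} is the limit result of Hahn and Kuersteiner (2011) and Higgins and Jochmans (2025). The use of the theorem lies in its first display. The weights affect the bias only through the $\rho_h(w)$, and these do not involve the data.

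\section{Moving block bootstrap}

Let $m=pq$ for integers $p$ and $q$.\footnote{Divisibility can be arranged by discarding fewer than $q$ periods before estimation. Statements on the existence of a valid block length are to be read in this sense.} Draw $\varpi_1,\ldots,\varpi_p$ independently and uniformly from $\{0,\ldots,m-q\}$. The $j$th block of the bootstrap panel consists of the cross-sections $\{(y_{it},x_{it})\}_i$ with $\varpi_j<t\le\varpi_j+q$. Period $t$ appears
$$
w_t^*\coloneqq\sum_{j=1}^p1\{\varpi_j<t\le\varpi_j+q\}
$$
times, so the bootstrap estimator is $\hat\beta^*\coloneqq\hat\beta(w^*)$. Let $\P^*$ denote probability given the data. We say that the bootstrap is \emph{consistent} if
\begin{equation}\label{eq:cons}
\sup_v\big|\P^*(\sqrt{nm}\,(\hat\beta^*-\hat\beta)\le v)-\P(\sqrt{nm}\,(\hat\beta-\beta)\le v)\big|\overset{P}{\to}0 .
\end{equation}
In our main result, $\varPhi(\,\cdot\,;\mu,V)$ is the distribution function of $N(\mu,V)$.

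\begin{theorem}\label{thm:mbb}
Let Assumption \ref{ass:lin} or \ref{ass:non} hold, along with Assumption \ref{ass:rank}, and let $q\to\infty$ with $q=o(m)$.

\smallskip\noindent
(i) If $n=o(m^3)$ and $n=o(m^2q^2)$, then
$$
\sup_v\Big|\P^*(\sqrt{nm}\,(\hat\beta^*-\hat\beta)\le v)
-\varPhi\Big(v;\ \sqrt{\frac nm}\,B_{n,q},\ \varUpsilon+\frac43\,\frac{nq}{m^2}\,B_nB_n'\Big)\Big|\overset{P}{\to}0 .
$$

\noindent
(ii) The bootstrap is consistent if $n/(mq^2)\to0$ and $nq/m^2\to0$.

\smallskip\noindent
(iii) If $|B_n|$ and $|D_n|$ are bounded away from zero, the two conditions in (ii) are also necessary for consistency.
\end{theorem}

\noindent
Under Assumption \ref{ass:lin} and with $n/m\to c<\infty$, Part (ii) is Theorem 2 of Higgins and Jochmans (2025). Under Assumption \ref{ass:non} it establishes their conjecture, for the same block lengths. Since
$$
\frac{n}{mq^2}\Big(\frac{nq}{m^2}\Big)^2=\frac{n^3}{m^5},
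$$
the conditions in Part (ii) force $n=o(m^{5/3})$. Conversely, any $q$ of exact order $m^{1/3}$ satisfies them for all such $n$. This happens to be the order that is optimal for variance estimation from a single time series (Hall, Horowitz and Jing 1995).

To see where the theorem comes from, consider the dispersion of the bootstrap weights,
$$
V^*\coloneqq\frac1m\sum_{t=1}^m(w_t^*-1)^2 .
$$
We show that $\rho_h(w^*)$ is close to $\varLambda_q(h)+V^*$. The first term comes from pairs of periods in the same block and the second from pairs in different blocks that overlap. By Theorem \ref{thm:exp}, the bias of $\hat\beta^*$ for a given draw is about $(B_{n,q}+V^*B_n)/m$. As $V^*$ tends to one, this is twice the bias of $\hat\beta$, and so $\hat\beta^*-\hat\beta$ is correctly centered to first order. But $V^*$ varies from draw to draw, with variance close to $4/(3p)$. Multiplication by $n/m$ gives the additional variance in Part (i). That quadratic terms can lead a bootstrap to reproduce a bias, or to overstate a variance, is known from semiparametric problems (Cattaneo, Crump and Jansson 2014; Cattaneo and Jansson 2018). Here the excess variance is generated by the bias itself.

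The theorem also gives the coverage of the reverse-percentile interval. Take $\beta$ to be scalar, suppose that $n/(mq^2)$ and $nq/m^2$ are bounded, and let $\zeta$ be the two-sided standard-normal critical value for the nominal level. By Part (i) and \eqref{eq:sampling}, the equal-tailed interval covers $\beta$ with probability
\begin{equation}\label{eq:cover}
\varPhi(\zeta\sigma-d)-\varPhi(-\zeta\sigma-d)+o(1),\qquad
\sigma^2\coloneqq1+\frac43\frac{nq}{m^2}\frac{B_n^2}{\varUpsilon},\quad
d\coloneqq\sqrt{\frac nm}\,\frac{B_n-B_{n,q}}{\sqrt\varUpsilon},
\end{equation}
where $\varPhi$ is now the standard-normal distribution function. Under \eqref{eq:rate} the limit is the nominal level. Blocks that are too short lower coverage through $d$, and blocks that are too long raise it through $\sigma$.

\section{Normalized moving block bootstrap}

The argument just given suggests holding the dispersion of the weights fixed. Draw the blocks as before, put
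$$
w_t^\dagger\coloneqq1+\frac{w_t^*-1}{\sqrt{V^*}},\qquad1\le t\le m,
$$
with $w^\dagger\coloneqq\iota$ if $V^*=0$, and use $\hat\beta^\dagger\coloneqq\hat\beta(w^\dagger)$ in place of $\hat\beta^*$. Each draw still requires one weighted fit, and there is no new tuning parameter. Periods that are not selected receive a weight of order $p^{-1/2}$, which can be negative. Rescaled and self-normalized resampling weights have a long history (Rao and Wu 1988; Mason and Newton 1992). There they calibrate the variance of a linear statistic, whereas we use them to stabilize a bias.

\begin{theorem}\label{thm:norm}
Let Assumption \ref{ass:lin} or \ref{ass:non} hold, along with Assumption \ref{ass:rank}, and let $q\to\infty$ with $q=o(m)$. If $n/(mq^2)\to0$, then \eqref{eq:cons} holds with $\hat\beta^\dagger$ in place of $\hat\beta^*$. If $|D_n|$ is bounded away from zero, this condition is also necessary.
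\end{theorem}

\noindent
The condition can be written as $np^2/m^3\to0$. Whenever $n=o(m^3)$, it is met by letting the number of blocks grow slowly enough.

It is natural to ask whether other weights, such as tapered blocks or dependent multipliers, could do better. They cannot, even in the following two linear designs. Let $\varepsilon_{it}$ and $u_{it}$ be mutually independent standard-normal variables, and let
\begin{equation}\label{eq:designs}
x_{it}=\varepsilon_{it-1}+u_{it}\quad\text{(design 0)},\qquad
x_{it}=\varepsilon_{it-1}+\frac{u_{it}+u_{it-1}}{\sqrt2}\quad\text{(design 1)}.
\end{equation}
Both satisfy Assumptions \ref{ass:lin} and \ref{ass:rank}.

\begin{theorem}\label{thm:lower}
Let $w$ be admissible, with a distribution that depends on $(n,m)$ only. If $n/m^3\not\to0$, then \eqref{eq:cons}, with $\hat\beta(w)$ in place of $\hat\beta^*$, fails in at least one of the designs in \eqref{eq:designs}.
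\end{theorem}

\noindent
The reason is that a consistent scheme has to double the bias. Weights that double the term of order $1/m$ quadruple one of the terms of order $1/m^2$.

\section{Comparison with simulations}

The baseline experiment of Higgins and Jochmans (2025) is the stationary autoregression $y_{it}=\alpha_i+\beta y_{it-1}+\varepsilon_{it}$ with independent standard-normal errors. Here $\gamma_n(h)=-(1-\beta^2)\beta^{|h|-1}$ for $h<0$ and $\gamma_n(h)=0$ otherwise. Therefore
$$
\varUpsilon=1-\beta^2,\qquad B_n=-(1+\beta),\qquad D_n=-\frac{1+\beta}{1-\beta},\qquad B_n-B_{n,q}=\frac{1-\beta^q}{q}\,D_n .
$$
Neither $B_n$ nor $D_n$ is zero, so the conditions in Theorems \ref{thm:mbb} and \ref{thm:norm} are sharp for every $|\beta|<1$.

Table \ref{tab} sets their simulation results for the reverse-percentile bootstrap against the size implied by \eqref{eq:cover} and the implied interval length $2\zeta\sigma\sqrt{\varUpsilon/(nm)}$. Nothing has been fitted. First-order theory with bounded $n/m$ predicts a size of $.05$ for all $q$, and lengths of $.0679$, $.0480$ and $.0339$ for the three values of $m$.

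\begin{table}[ht]
\centering\small
\caption{Reverse-percentile bootstrap, $n=100$, $\beta=1/2$, nominal size $.05$}\label{tab}
\medskip
\begin{tabular}{lllccccc}
\hline\hline
 & & & $q=2$ & $q=4$ & $q=6$ & $q=8$ & $q=10$\\
\hline
$m=25$ & SIZE & simulated & .364 & .008 & .001 & .003 & .008\\
 & & predicted & .359 & .019 & .001 & .000 & .000\\
 & LENGTH & simulated & .0899 & .1204 & .1428 & .1348 & .1220\\
 & & predicted & .1025 & .1281 & .1494 & .1680 & .1847\\
\hline
$m=50$ & SIZE & simulated & .348 & .075 & .023 & .014 & .013\\
 & & predicted & .339 & .087 & .026 & .010 & .004\\
 & LENGTH & simulated & .0519 & .0576 & .0633 & .0677 & .0719\\
 & & predicted & .0552 & .0615 & .0672 & .0725 & .0774\\
\hline
$m=100$ & SIZE & simulated & .241 & .098 & .060 & .050 & .044\\
 & & predicted & .231 & .099 & .056 & .038 & .028\\
 & LENGTH & simulated & .0346 & .0355 & .0364 & .0373 & .0382\\
 & & predicted & .0353 & .0366 & .0378 & .0390 & .0402\\
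\hline\hline
\multicolumn{8}{l}{\footnotesize Simulated values are taken from Table 1 of Higgins and Jochmans (2025).}
\end{tabular}
\end{table}

The formulas track the move from heavy over-rejection to under-rejection as $q$ increases, as well as the widening of the intervals. They overstate length somewhat, and clearly so for $m=25$ and $q\ge8$, where there are only about three blocks.

\section{Concluding remarks}

The moving block bootstrap reproduces the bias of smooth fixed-effect estimators, linear or not, without a model for the dynamics. It remains valid when $n/m$ diverges, but in general only as long as $n=o(m^{5/3})$, and only if the number of blocks is large relative to $n/m$. Normalizing the weights lifts the latter requirement and gives the range $n=o(m^3)$.

Our results maintain independence across units and do not cover time effects. The case for the normalized bootstrap is asymptotic, as we have not simulated it. Theorem \ref{thm:lower} concerns a single round of data-independent weights. It does not apply to iterated schemes such as that of Heller and Jochmans (2026), or to estimators that have first been corrected for bias.

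\appendix
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section*{Appendix}

We write $\|\cdot\|_k$ for the $L^k$ norm and $C$ for a finite constant that does not depend on $i$, $n$, $m$ or $q$. Stochastic orders refer to the joint law of the data and the weights. By Markov's inequality, the $\P^*$-probability that an $o_P(1)$ term exceeds a given $\epsilon>0$ tends to zero in probability.

\subsection*{Proof of Theorem \ref{thm:exp}}

The first lemma is a standard mixingale bound; compare Hansen (1991).

\begin{lemma}\label{lem:mom}
Let $\xi_t$ be a mean-zero function of the $t$th element of a strong-mixing sequence with coefficients at most $Ch^{-s}$. Suppose that $\|\xi_t\|_{k'}\le C$, where $2\le k<k'$ and $s(1/k-1/k')>1$. Then, for all constants $c_1,\ldots,c_m$,
$$
\Big\|\sum_{t=1}^mc_t\xi_t\Big\|_k\le C\Big(\sum_{t=1}^mc_t^2\Big)^{1/2}.
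$$
\end{lemma}

\begin{proof}
Let $\E_t$ denote expectation given the sequence up to time $t$. By McLeish (1975, Lemma 2.1), $\|\E_{t-h}\xi_t\|_k\le C(1+h)^{-s(1/k-1/k')}$. Hence $\xi_t=\sum_{h\ge0}(\E_{t-h}\xi_t-\E_{t-h-1}\xi_t)$ in $L^k$. For fixed $h$ the summands are martingale differences in $t$. The Burkholder and Minkowski inequalities give
$$
\Big\|\sum_tc_t(\E_{t-h}\xi_t-\E_{t-h-1}\xi_t)\Big\|_k\le C(1+h)^{-s(1/k-1/k')}\Big(\sum_tc_t^2\Big)^{1/2},
$$
and the right-hand side is summable in $h$.
\end{proof}

By conditioning on $w$, it suffices to prove the expansion uniformly over non-random $w$ with $\sum_tw_t=m$ and $\sum_t|w_t|^3\le Km$, for each fixed $K$. All bounds in this proof are uniform in that sense. Note that $|\rho_h(w)|\le\rho_0(w)\le K^{2/3}$. A bar denotes a weighted time average, as in $\bar\xi_i\coloneqq m^{-1}\sum_tw_t\xi_{it}$.

Under Assumption \ref{ass:lin}, let $\xi_{it}$ collect $z_{it}$, $\varepsilon_{it}$ and $z_{it}\varepsilon_{it}$, and set $\kappa=2$. Under Assumption \ref{ass:non}, let $\xi_{it}$ collect the partial derivatives of $\ell_{it}$ of orders one to four at $(\beta,\alpha_i)$, less their means. In both cases $\xi_{it}$ has mean zero and bounded moments of order $\kappa r$. Moreover, $\psi_{it}$, $\partial_{a'}\psi_{it}$ and $\eta_{it}$ are linear in $\xi_{it}$, with bounded coefficients. Lemma \ref{lem:mom} yields
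\begin{equation}\label{eq:xi}
\|\bar\xi_i\|_{2\kappa}\le Cm^{-1/2}.
\end{equation}
Davydov's inequality (Hall and Heyde 1980, Corollary A.2) bounds the covariance between functions $X$ and $Y$ of a past and a future that are $h$ periods apart by $Ch^{-s(1-1/k-1/k')}\|X\|_k\|Y\|_{k'}$. As $s(1-2/(\kappa r))>4$,
\begin{equation}\label{eq:cov}
|\E(\xi_{it}\xi_{it+h}')|+|\gamma_n(h)|\le C(1+|h|)^{-4}.
\end{equation}
For any coordinates $\xi^1,\xi^2$ of $\xi$ and bounded constants $c_i$, we also have
\begin{equation}\label{eq:quad}
\frac1n\sum_ic_i\,\bar\xi_i^1\bar\xi_i^2=\frac1m\sum_h\rho_h(w)\,\frac1n\sum_ic_i\,\E(\xi_{it}^1\xi_{it+h}^2)+O_P\Big(\frac1{m\sqrt n}\Big).
\end{equation}
Indeed, by stationarity the first term on the right is the mean of the left-hand side. Its variance is $O(n^{-1}m^{-2})$ by \eqref{eq:xi} and independence across $i$.

Let $\nu\coloneqq(nm)^{-1/2}+m^{-1}$. In each model we will find a vector $S$ and a matrix $\hat\varSigma$ such that
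\begin{gather}
S=\frac1n\sum_i\bar\psi_i+\frac1m\sum_h\rho_h(w)\,\varSigma_n\gamma_n(h)+O_P\Big(\frac1{m\sqrt n}+\frac1{m^2}\Big),\label{eq:S}\\
\hat\varSigma=\varSigma_n+O_P(\nu),\qquad\hat\beta(w)-\beta=\hat\varSigma^{-1}S+O_P(\nu^2).\label{eq:H}
\end{gather}
Since \eqref{eq:S} implies $S=O_P(\nu)$, it follows that $\hat\beta(w)-\beta=\varSigma_n^{-1}S+O_P(\nu^2)$, which is the first claim. For the second, take $w=\iota$, so that $\rho_h(\iota)=\varLambda_m(h)$, and use \eqref{eq:Bq} with $m$ in place of $q$. The vector $Z\coloneqq n^{-1/2}\sum_i\sqrt m\,\varSigma_n^{-1}\bar\psi_i$ is a normalized sum of independent terms with bounded fourth moments. Its variance tends to $\varUpsilon$ by \eqref{eq:cov}, and Lyapunov's theorem applies.

\paragraph{Linear model.}
Here $\hat\beta(w)-\beta=\hat\varSigma^{-1}S$ exactly whenever $\hat\varSigma$ is invertible, with
\begin{equation}\label{eq:lin}
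S=\frac1n\sum_i(\bar\psi_i-\bar z_i\bar\varepsilon_i),\qquad
\hat\varSigma=\frac1{nm}\sum_i\sum_tw_tz_{it}z_{it}'-\frac1n\sum_i\bar z_i\bar z_i' .
\end{equation}
By Lemma \ref{lem:mom} with $k=2$ and $k'=r$, the first term of $\hat\varSigma$ is $\varSigma_n+O_P((nm)^{-1/2})$. Now \eqref{eq:quad} gives \eqref{eq:S} and \eqref{eq:H}.

\paragraph{Nonlinear model.}
Write $(\hat b,\hat a_1,\ldots,\hat a_n)$ for the weighted estimator, and let $\tilde a_i$ maximize $\bar\ell_i(\beta,\cdot)$. We proceed in three steps.

\medskip\noindent
\emph{Step 1: consistency.} Take a function of $(y_{it},x_{it})$ that is dominated by $M_{it}$, and average it over $t$ with weights $w_t$ or $|w_t|$. By Lemma \ref{lem:mom} with $k=2\kappa$, the average deviates from its mean by more than a fixed $\epsilon$ with probability $O(m^{-\kappa})=o(1/n)$. A union bound then has two consequences. First, $\max_i|\bar\xi_i|=o_P(1)$. Second, with probability approaching one, $\max_im^{-1}\sum_t|w_t|M_{it}\le C$, so that the derivatives of all $\bar\ell_i$ up to order five are bounded by $C$. In particular, the $\bar\ell_i$ and their means are uniformly Lipschitz. Applying the union bound on a finite net of $\mathcal B\times\mathcal A$ gives
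$$
\varDelta\coloneqq\max_i\sup_{b,a}|\bar\ell_i(b,a)-\E(\ell_{it}(b,a))|=o_P(1).
$$
The losses in Assumption \ref{ass:non}(iii), evaluated at $(\hat b,\hat a_i)$, average to at most $2\varDelta$. Hence $\hat b-\beta=o_P(1)$. Next, $\bar\ell_i(\hat b,\hat a_i)\ge\bar\ell_i(\hat b,\alpha_i)$, so each of these losses is at most $2\varDelta+C|\hat b-\beta|$. The loss at $(\beta,\tilde a_i)$ is at most $2\varDelta$. Therefore
$$
\max_i|\hat a_i-\alpha_i|+\max_i|\tilde a_i-\alpha_i|=o_P(1).
$$
From here on we work on an event of probability approaching one on which these quantities are small and the derivative bounds hold. On this event all maximizers are interior, and the $O(\cdot)$ terms below have non-random constants that do not depend on $i$.

\medskip\noindent
\emph{Step 2: the score.} Put $d_i\coloneqq\tilde a_i-\alpha_i$. A third-order expansion of $\partial_a\bar\ell_i(\beta,\tilde a_i)=0$ around $\alpha_i$, premultiplied by $J_i^{-1}$, gives
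$$
d_i=\bar\eta_i+Q_i(\bar\xi_i,d_i)+O(|d_i|^4).
$$
Here $Q_i$ is a polynomial with bounded non-random coefficients. Each of its monomials has degree at least two and contains a coordinate of $d_i$. As $\bar\xi_i$ and $d_i$ are uniformly small, we get $|d_i|\le C|\bar\xi_i|$, and then $d_i=\bar\eta_i+O(|\bar\xi_i|^2)$. Substituting into $Q_i$ twice shows that $d_i$ equals $\bar\eta_i$, plus a quadratic and a cubic form in $\bar\xi_i$ with bounded non-random coefficients, plus $O(|\bar\xi_i|^4)$.

Let $S\coloneqq n^{-1}\sum_i\partial_b\bar\ell_i(\beta,\tilde a_i)$. By the first-order condition for $\tilde a_i$, the $i$th summand equals $\bar\psi_i(\beta,\tilde a_i)$. Expand it to third order, insert the expansion of $d_i$, and recall that $\E(\partial_{a'}\psi_{it})=0$. This gives
$$
\bar\psi_i(\beta,\tilde a_i)=\bar\psi_i+\Big\{(\partial_{a'}\bar\psi_i)\,\bar\eta_i+\frac12\sum_{j,k}\E(\partial_{a_ja_k}\psi_{it})\,\bar\eta_{i,j}\bar\eta_{i,k}\Big\}+P_i(\bar\xi_i)+O(|\bar\xi_i|^4),
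$$
where $P_i$ is a cubic form with bounded non-random coefficients. We average over $i$. By \eqref{eq:quad}, the braces yield the second term of \eqref{eq:S}. By \eqref{eq:xi}, the remainder averages to $O_P(m^{-2})$. Since $2\kappa\ge6$, the average of the $P_i(\bar\xi_i)$ has variance $O(n^{-1}m^{-3})$.

It remains to bound the mean of $P_i(\bar\xi_i)$. For any three coordinates of $\xi$,
$$
\E(\bar\xi_i^1\bar\xi_i^2\bar\xi_i^3)=\frac1{m^3}\sum_{h,h'}\E(\xi_{i0}^1\,\xi_{ih}^2\,\xi_{ih'}^3)\sum_tw_tw_{t+h}w_{t+h'} .
$$
By H\"older's inequality the inner sum is at most $Km$ in absolute value. If $\max\{|h|,|h'|\}=l\ge1$, then the earliest or the latest of the three mean-zero factors is at least $l/2$ periods away from the other two. Davydov's inequality bounds the expectation by $Cl^{-s(1-3/(\kappa r))}\le Cl^{-3}$, because $s>6$ and $\kappa r>6$. There are $8l$ such pairs $(h,h')$. Hence $\E(P_i(\bar\xi_i))=O(m^{-2})$, and \eqref{eq:S} follows.

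\medskip\noindent
\emph{Step 3: the Hessian.} Let $H_i$ be the Hessian of $\bar\ell_i$ at $(\beta,\tilde a_i)$ and, in terms of its blocks, let
$$
\hat\varSigma\coloneqq-\frac1n\sum_i\big(H_i^{bb}-H_i^{ba}(H_i^{aa})^{-1}H_i^{ab}\big).
$$
Because $d_i=\bar\eta_i+O(|\bar\xi_i|^2)$, the matrix $H_i$ equals the expected Hessian at $(\beta,\alpha_i)$, plus a linear form in $\bar\xi_i$ with bounded non-random coefficients, plus $O(|\bar\xi_i|^2)$. By Assumption \ref{ass:non}(iv), $(H_i^{aa})^{-1}$ is bounded and the summands of $\hat\varSigma$ have an expansion of the same type. The constant terms give $\varSigma_n$. The linear terms are independent with mean zero and contribute $O_P((nm)^{-1/2})$. The remainders contribute $O_P(m^{-1})$. Thus $\hat\varSigma=\varSigma_n+O_P(\nu)$.

Finally, expand $\partial_a\bar\ell_i(\hat b,\hat a_i)=0$ around $(\beta,\tilde a_i)$:
$$
0=H_i^{ab}(\hat b-\beta)+H_i^{aa}(\hat a_i-\tilde a_i)+O(|\hat b-\beta|^2+|\hat a_i-\tilde a_i|^2).
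$$
By Step 1 this implies $|\hat a_i-\tilde a_i|\le C|\hat b-\beta|$, and hence
$$
\hat a_i-\tilde a_i=-(H_i^{aa})^{-1}H_i^{ab}(\hat b-\beta)+O(|\hat b-\beta|^2).
$$
Inserting this in the same expansion of $n^{-1}\sum_i\partial_b\bar\ell_i(\hat b,\hat a_i)=0$ gives $S=\hat\varSigma(\hat b-\beta)+O(|\hat b-\beta|^2)$. As $\hat b$ is consistent and $S=O_P(\nu)$, we obtain $\hat b-\beta=O_P(\nu)$, and then \eqref{eq:H}. \qed

\subsection*{Proof of Theorem \ref{thm:mbb}}

Let $L\coloneqq m-q+1$ and take $p\ge2$, so that $m/2\le L\le m$. We write $\varpi$ for a generic starting point and $\E^*$ for expectation given the data. Each $w_t^*$ is binomial with mean at most $pq/L\le2$, and $\sum_tw_t^*=m$. Thus $w^*$ is admissible. We need two lemmas. The first concerns the weights alone.

\begin{lemma}\label{lem:rho}
We have $V^*=(2/p)\sum_{l<j}\varLambda_q(\varpi_j-\varpi_l)$ and, for all $h\in\mathbb Z$,
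$$
\rho_h(w^*)=\varLambda_q(h)+V^*+R_h,\qquad\|R_h\|_2\le\frac{Ch^2}{q\sqrt m}.
$$
\end{lemma}

\begin{proof}
The number of periods $t$ in block $j$ for which $t+h$ lies in block $l$ is $q\varLambda_q(\varpi_j-\varpi_l+h)$. Hence
$$
\rho_h(w^*)=\varLambda_q(h)+\frac1p\sum_{j\ne l}\varLambda_q(\varpi_j-\varpi_l+h).
$$
Since $V^*=\rho_0(w^*)-1$, the first claim follows. Let $\nabla_hf(x)\coloneqq f(x+h)-2f(x)+f(x-h)$. Then
$$
R_h=\frac1p\sum_{l<j}\phi(\varpi_j-\varpi_l),\qquad\phi\coloneqq\nabla_h\varLambda_q,
$$
where $\phi$ is even. We have $\nabla_hf(x)=\sum_{|k|<|h|}(|h|-|k|)\,\nabla_1f(x+k)$ and $\sum_{x\in\mathbb Z}|\nabla_1\varLambda_q(x)|=4/q$. Therefore
$$
\sum_{x\in\mathbb Z}|\nabla_h\varLambda_q(x)|\le4h^2/q,
$$
and the same holds with $L$ in place of $q$. The mass function of $\varpi_1-\varpi_2$ is $\varLambda_L/L$. Summation by parts gives
$$
|\E(\phi(\varpi_1-\varpi_2))|=\frac1L\Big|\sum_x\varLambda_q(x)\,\nabla_h\varLambda_L(x)\Big|\le\frac{4h^2}{L^2},
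$$
so $|\E(R_h)|\le Ch^2/(qm)$. Further, $\E(\phi(\varpi_1-\varpi_2)^2)\le(4h^2/q)^2/L$ and $|\E(\phi(\varpi_1-\varpi_2)\,|\,\varpi_1)|\le4h^2/(qL)$. Terms of $R_h$ with no index in common are independent, and so
$$
\var(R_h)\le C\,\frac{h^4}{q^2}\Big(\frac1L+\frac p{L^2}\Big)\le\frac{Ch^4}{q^2m}.\qedhere
$$
\end{proof}

The second lemma is a joint limit theorem for
$$
Z^*\coloneqq\frac1{\sqrt{nm}}\sum_i\sum_t(w_t^*-1)\,\varSigma_n^{-1}\psi_{it},\qquad T^*\coloneqq\sqrt p\,(V^*-1).
$$
Its proof uses the martingale approach to degenerate U-statistics of Hall (1984).

\begin{lemma}\label{lem:clt}
Given the data, the law of $(Z^*,T^*)$ converges weakly, in probability, to the product of $N(0,\varUpsilon)$ and $N(0,4/3)$.
\end{lemma}

\begin{proof}
We begin with $Z^*$. Fix a vector $\lambda$ and let
$$
f_{it}\coloneqq\lambda'\varSigma_n^{-1}\psi_{it},\qquad
F(x)\coloneqq\frac1{\sqrt{nq}}\sum_i\sum_{t=x+1}^{x+q}f_{it},\qquad
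\tilde F\coloneqq F-\E^*(F(\varpi)).
$$
Then
$$
\lambda'Z^*=\frac1{\sqrt p}\sum_{j=1}^p\tilde F(\varpi_j)+e,\qquad e\coloneqq\frac1{\sqrt{nm}}\sum_i\sum_t(\E(w_t^*)-1)f_{it}.
$$
We have $\E(w_t^*)=m/L=1+O(1/p)$ for $q\le t\le L$, and $0\le\E(w_t^*)\le2$ for the remaining periods, of which there are fewer than $2q$. Lemma \ref{lem:mom} gives $\E(e^2)=O(1/p)$.

By the same lemma, $F(x)$ is $n^{-1/2}$ times a sum of $n$ independent mean-zero variables with bounded fourth moments. With $c(x,y)\coloneqq\E(F(x)F(y))$, it follows that, uniformly in $x$ and $y$,
$$
\E(F(x)^4)\le C,\qquad\cov(F(x)^2,F(y)^2)=2c(x,y)^2+O(1/n).
$$
From \eqref{eq:cov} we get $|c(x,y)|\le C$, $\sum_y|c(x,y)|\le Cq$ and $c(x,x)=c(0,0)\to\lambda'\varUpsilon\lambda$. Because $\E^*$ averages over $x\in\{0,\ldots,L-1\}$, the second moment of $\E^*(F(\varpi))$ is $O(1/p)$ and the variance of $\E^*(F(\varpi)^2)$ is $O(1/p+1/n)$. Consequently,
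\begin{equation}\label{eq:data}
e\overset P\to0,\qquad\E^*(\tilde F(\varpi)^2)\overset P\to\lambda'\varUpsilon\lambda,\qquad p^{-1}\E^*(\tilde F(\varpi)^4)\overset P\to0 .
\end{equation}
These three quantities are polynomials in $\lambda$ of fixed degree. Every subsequence therefore has a further subsequence along which, almost surely, the limits in \eqref{eq:data} hold for all $\lambda$. It suffices to prove weak convergence along it, treating the data as fixed.

We turn to $T^*$. Let $g_1(x)\coloneqq\E(\varLambda_q(x-\varpi))$, $g_0\coloneqq\E(g_1(\varpi))$, and
$$
g(x,y)\coloneqq\varLambda_q(x-y)-g_1(x)-g_1(y)+g_0,
$$
so that $g$ is symmetric and $\E(g(\varpi,y))=0$. We have $0\le g_1\le q/L$, and $g_1(x)=q/L$ for all but at most $2q$ values of $x$. Hence $g_0=1/p+O(p^{-2})$ and $\var(g_1(\varpi))=O(p^{-3})$. By Lemma \ref{lem:rho},
$$
V^*=(p-1)g_0+\frac{2(p-1)}p\sum_j(g_1(\varpi_j)-g_0)+\frac2p\sum_{l<j}g(\varpi_j,\varpi_l),
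$$
and so $T^*=2p^{-1/2}\sum_{l<j}g(\varpi_j,\varpi_l)+O_P(p^{-1/2})$. Moreover,
\begin{equation}\label{eq:g}
|g|\le C,\qquad\sup_y\E|g(\varpi,y)|\le C/p,\qquad p\,\E(g(\varpi_1,\varpi_2)^2)\to2/3 .
\end{equation}
The last statement holds because its left-hand side equals $(p/L)\sum_x\varLambda_L(x)\varLambda_q(x)^2+O(1/p)$, which tends to $\int_{-1}^1(1-|u|)^2\,du$.

Now fix a scalar $\lambda_0$. Up to terms that vanish in probability, $\lambda'Z^*+\lambda_0T^*$ is the sum of the martingale differences
$$
X_j\coloneqq\frac1{\sqrt p}\Big(\tilde F(\varpi_j)+2\lambda_0\sum_{l<j}g(\varpi_j,\varpi_l)\Big),\qquad1\le j\le p .
$$
Given $\varpi_j$, the inner sum has independent mean-zero terms whose second and fourth moments are $O(1/p)$, by \eqref{eq:g}. Its fourth moment is thus bounded, and
$$
\sum_j\E^*(X_j^4)\le Cp^{-1}\big(\E^*(\tilde F(\varpi)^4)+1\big)\to0 .
$$
Put $G(y)\coloneqq\E^*(\tilde F(\varpi)g(\varpi,y))$ and $H(y,y')\coloneqq\E(g(\varpi,y)g(\varpi,y'))$. The conditional variances of the $X_j$ add up to
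$$
\E^*(\tilde F(\varpi)^2)+4\lambda_0\sum_{l=1}^p\Big(1-\frac lp\Big)G(\varpi_l)
+4\lambda_0^2\sum_{l,l'=1}^p\Big(1-\frac{\max\{l,l'\}}p\Big)H(\varpi_l,\varpi_{l'}).
$$
The $G(\varpi_l)$ are independent with mean zero. By the Cauchy--Schwarz inequality,
$$
G(y)^2\le\E^*\big(\tilde F(\varpi)^2|g(\varpi,y)|\big)\,\E|g(\varpi,y)|,
$$
so \eqref{eq:g} gives $\E^*(G(\varpi)^2)=O(p^{-2})$. The second term therefore has variance $O(1/p)$.

For the third term, \eqref{eq:g} gives $|H|\le C/p$ and $\E|H(\varpi_1,\varpi_2)|\le C/p^2$. Thus $\E(H(\varpi_1,\varpi_2)^2)\le C/p^3$. Since $\E(H(\varpi,y))=0$, the summands with $l<l'$ have mean zero and are uncorrelated, so the off-diagonal part has variance $O(1/p)$. The diagonal part has variance $O(1/p)$ and mean $2\lambda_0^2(p-1)\,\E(g(\varpi_1,\varpi_2)^2)\to4\lambda_0^2/3$.

The sum of the conditional variances thus tends in probability to $\lambda'\varUpsilon\lambda+4\lambda_0^2/3$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) and the Cram\'er--Wold device complete the proof.
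\end{proof}

\paragraph{Proof of Theorem \ref{thm:mbb}.}
Let $\delta\coloneqq\sqrt{n/(mq^2)}$ and $\tau\coloneqq\sqrt{nq/m^2}$. By Lemma \ref{lem:rho} and \eqref{eq:cov},
$$
\sum_h\rho_h(w^*)\gamma_n(h)=B_{n,q}+V^*B_n+O_P\Big(\frac1{q\sqrt m}\Big),\qquad
\sum_h\rho_h(\iota)\gamma_n(h)=B_n+O\Big(\frac1m\Big).
$$
Applying Theorem \ref{thm:exp} to $w^*$ and to $\iota$, and subtracting, yields
\begin{equation}\label{eq:boot}
\sqrt{nm}\,(\hat\beta^*-\hat\beta)=Z^*+\sqrt{\frac nm}\,B_{n,q}+\tau B_nT^*+O_P\Big(\frac1{\sqrt m}+\sqrt{\frac n{m^3}}+\frac{\sqrt n}{qm}\Big).
\end{equation}

Under the conditions of Part (i) the remainder is $o_P(1)$, and adding it to $Z^*$ does not affect Lemma \ref{lem:clt}. Weak convergence to a non-singular normal law is uniform over convex sets (Ranga Rao 1962, Theorem 4.2). The sets $\{(z,t):z+\sqrt{n/m}\,B_{n,q}+\tau B_nt\le v\}$ are convex, whatever the size of $\tau$. This proves Part (i).

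If $\tau$ is bounded, then $n=o(m^2)$, so Part (i) applies. By \eqref{eq:sampling} and P\'olya's theorem, the sampling distribution function is then uniformly close to $\varPhi(\,\cdot\,;\sqrt{n/m}\,B_n,\varUpsilon)$. Both normal approximations have variance matrices with eigenvalues bounded away from zero and infinity. They therefore merge if and only if the differences between their means and between their variances vanish. By \eqref{eq:Bq}, for bounded $\tau$ consistency is thus equivalent to
\begin{equation}\label{eq:iff}
\delta\,(D_n+O(1/q))\to0\qquad\text{and}\qquad\tau B_n\to0 .
\end{equation}
This proves Part (ii).

For Part (iii) it remains to rule out consistency when $\tau$ is unbounded, as \eqref{eq:iff} then gives the claim. Pass to a subsequence along which $\tau\to\infty$ and some coordinate of $B_n$ has a non-zero limit, and consider that coordinate. Since $\sqrt{n/m^3}=\tau(mq)^{-1/2}$ and $\sqrt n/(qm)=\tau q^{-3/2}$, the remainders in \eqref{eq:sampling} and \eqref{eq:boot} are $o_P(\tau)$. By \eqref{eq:sampling}, there are non-random intervals of length $o(\tau)$ that contain $\sqrt{nm}\,(\hat\beta-\beta)$ with probability approaching one. By \eqref{eq:boot} and Lemma \ref{lem:clt}, the bootstrap statistic, centered and divided by $\tau$, has a non-degenerate normal limit. The bootstrap probability of those intervals thus tends to zero, and \eqref{eq:cons} fails. \qed

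\subsection*{Proof of Theorem \ref{thm:norm}}

By Lemma \ref{lem:clt}, $V^*\overset P\to1$. Hence $w^\dagger$ is admissible, and we may work on the event $V^*>0$. There $\rho_0(w^\dagger)=2$ and $w^\dagger=cw^*+(1-c)\iota$, where $c\coloneqq1/\sqrt{V^*}\overset P\to1$. For each $h$, define a seminorm by
$$
[w]_h^2\coloneqq\frac1{2m}\sum_{t\in\mathbb Z}(w_t-w_{t+h})^2=\rho_0(w)-\rho_h(w).
$$
We have $[\iota]_h^2\le|h|/m$ and, by Lemma \ref{lem:rho}, $[w^*]_h^2=1-\varLambda_q(h)-R_h$. With \eqref{eq:cov} and \eqref{eq:Bq}, this gives
$$
\sum_h\big([w^*]_h^2+[\iota]_h^2\big)\,|\gamma_n(h)|=O_P(1/q),\qquad
\sum_h[w^*]_h^2\,\gamma_n(h)=D_n/q+o_P(1/q).
$$
Expanding the square and applying the Cauchy--Schwarz inequality to the cross term,
$$
\big|[w^\dagger]_h^2-[w^*]_h^2\big|\le\big(|c^2-1|+c\,|1-c|+(1-c)^2\big)\big([w^*]_h^2+[\iota]_h^2\big).
$$
The first factor is $o_P(1)$ and does not depend on $h$. As $\rho_h(w^\dagger)=2-[w^\dagger]_h^2$, we obtain
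$$
\sum_h\rho_h(w^\dagger)\,\gamma_n(h)=2B_n-D_n/q+o_P(1/q).
$$
Now apply Theorem \ref{thm:exp}, and note that $\sqrt{n/m^3}=\delta/p=o(\delta)$. This yields
\begin{align*}
\sqrt{nm}\,(\hat\beta^\dagger-\hat\beta)-\sqrt{n/m}\,B_n&=Z^*-\delta D_n+o_P(1+\delta),\\
\sqrt{nm}\,(\hat\beta-\beta)-\sqrt{n/m}\,B_n&=Z+o_P(1+\delta).
\end{align*}
If $\delta\to0$, both right-hand sides converge to $N(0,\varUpsilon)$, the first conditionally on the data by Lemma \ref{lem:clt}. Consistency follows from P\'olya's theorem.

Suppose instead that $\delta\not\to0$ and that $|D_n|$ is bounded away from zero. Take a subsequence along which $\delta$ has a limit in $(0,\infty]$ and $D_n$ has a non-zero limit. After division by $1+\delta$, the two right-hand sides converge either to normal laws with different means or to different constants. In both cases \eqref{eq:cons} fails. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

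Suppose that consistency holds in both designs, and pass to a subsequence along which $\sqrt{n/m^3}\to\omega\in(0,\infty]$. In design $j\in\{0,1\}$ we have $\E(x_{it}^2)=2$ and $\E(x_{it}x_{it+1})=j/2$, while higher-order autocovariances are zero. Also $\E(x_{it}\varepsilon_{it+h})=1\{h=-1\}$, and the $x_{it}\varepsilon_{it}$ are martingale differences with variance two. Using \eqref{eq:quad} in \eqref{eq:lin} gives
$$
S=\frac1n\sum_i\bar\psi_i-\frac{\rho_1(w)}m+O_P\Big(\frac1{m\sqrt n}\Big),\qquad
\hat\varSigma=2-\frac{2\rho_0(w)+j\rho_1(w)}m+O_P\Big(\frac1{\sqrt{nm}}\Big).
$$
Hence, with no restriction on the relative size of $n$ and $m$,
$$
\hat\beta(w)-\beta=\frac1{2nm}\sum_i\sum_tw_tx_{it}\varepsilon_{it}+\mu_j(w)+o_P\Big(\frac1{\sqrt{nm}}\Big),\qquad
\mu_j(w)\coloneqq\frac{-\rho_1(w)}{2m-2\rho_0(w)-j\rho_1(w)}.
$$
In particular, $\sqrt{nm}\,(\hat\beta-\beta-\mu_j(\iota))\overset L\to N(0,1/2)$ and
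$$
\sqrt{nm}\,(\hat\beta(w)-\hat\beta-\mu_j(\iota))=Y_j+A_j+o_P(1),
$$
where
$$
Y_j\coloneqq\frac1{2\sqrt{nm}}\sum_i\sum_t(w_t-1)x_{it}\varepsilon_{it},\qquad
A_j\coloneqq\sqrt{nm}\,\big(\mu_j(w)-2\mu_j(\iota)\big).
$$
Taking expectations in \eqref{eq:cons} shows that, under the joint law of data and weights,
\begin{equation}\label{eq:both}
Y_j+A_j\overset L\to N(0,1/2),\qquad j=0,1.
\end{equation}

Given $w$, the variable $Y_j$ is a normalized sum of $n$ independent and identically distributed terms. They have mean zero, variance $(\rho_0(w)-1)/2$ and, by Lemma \ref{lem:mom}, fourth moment at most $C\rho_0(w)^2$. Since $\rho_0(w)=O_P(1)$, we have $Y_j=O_P(1)$ and, for each real $\lambda$,
\begin{equation}\label{eq:cf}
\E(e^{\mathrm i\lambda Y_j}\,|\,w)=e^{-\lambda^2(\rho_0(w)-1)/4}+o_P(1),\qquad j=0,1.
\end{equation}
By \eqref{eq:both}, $A_0$ and $A_1$ are then $O_P(1)$ as well. But $A_0=\sqrt{n/m}\,(1-\rho_1(w)/2+o_P(1))$ and $n/m\to\infty$, so $\rho_1(w)\overset P\to2$. Next,
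$$
\mu_1(w)-\mu_0(w)=-\frac{\rho_1(w)^2}{4m^2}+O_P(m^{-3}),
$$
and the same holds for $\iota$, for which $\rho_1(\iota)\to1$. Therefore
$$
A_1-A_0=-\sqrt{n/m^3}\,\big(1/2+o_P(1)\big).
$$
If $\omega=\infty$, this contradicts $A_1-A_0=O_P(1)$. If $\omega<\infty$, then, as the $A_j$ are functions of $w$ alone, \eqref{eq:cf} and bounded convergence give
$$
\E(e^{\mathrm i\lambda(Y_1+A_1)})=e^{-\mathrm i\lambda\omega/2}\,\E(e^{\mathrm i\lambda(Y_0+A_0)})+o(1)
$$
for every $\lambda$. Since $\omega>0$, this contradicts \eqref{eq:both}. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Cattaneo, M. D., R. K. Crump, and M. Jansson (2014). Bootstrapping density-weighted average derivatives. \emph{Econometric Theory} 30, 1135--1164.
\item Cattaneo, M. D. and M. Jansson (2018). Kernel-based semiparametric estimators: Small bandwidth asymptotics and bootstrap consistency. \emph{Econometrica} 86, 955--995.
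\item Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies} 82, 991--1030.
\item Galvao, A. F. and K. Kato (2014). Estimation and inference for linear panel data models under misspecification when both $n$ and $T$ are large. \emph{Journal of Business \& Economic Statistics} 32, 285--309.
\item Gon\c{c}alves, S. (2011). The moving blocks bootstrap for panel linear regression models with individual fixed effects. \emph{Econometric Theory} 27, 1048--1082.
\item Gon\c{c}alves, S. and M. Kaffo (2015). Bootstrap inference for linear dynamic panel data models with individual fixed effects. \emph{Journal of Econometrics} 186, 407--426.
\item Gong, Z. and M. S. Kim (2026). Bootstrap inference for interactive fixed effects models under heteroskedasticity and serial dependence. arXiv:2612.35935.
\item Hahn, J. and G. Kuersteiner (2011). Bias reduction for dynamic nonlinear panel models with fixed effects. \emph{Econometric Theory} 27, 1152--1191.
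\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis} 14, 1--16.
\item Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hall, P., J. L. Horowitz, and B.-Y. Jing (1995). On blocking rules for the bootstrap with dependent data. \emph{Biometrika} 82, 561--574.
\item Hansen, B. E. (1991). Strong laws for dependent heterogeneous processes. \emph{Econometric Theory} 7, 213--221.
\item Heller, V. and K. Jochmans (2026). Iterated-bootstrap inference for panel-data models. TSE Working Paper 1754.
\item Higgins, A. (2026). Jackknife inference for fixed effects models. arXiv:2602.21903.
\item Higgins, A. and K. Jochmans (2024). Bootstrap inference for fixed-effect models. \emph{Econometrica} 92, 411--427.
\item Higgins, A. and K. Jochmans (2025). Inference in dynamic models for panel data using the moving block bootstrap. arXiv:2502.08311, version of November 2026.
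\item K\"unsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. \emph{Annals of Statistics} 17, 1217--1241.
\item Mason, D. M. and M. A. Newton (1992). A rank statistics approach to the consistency of a general bootstrap. \emph{Annals of Statistics} 20, 1611--1624.
\item McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Annals of Probability} 3, 829--839.
\item Nickell, S. (1981). Biases in dynamic models with fixed effects. \emph{Econometrica} 49, 1417--1426.
\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Annals of Mathematical Statistics} 33, 659--680.
\item Rao, J. N. K. and C. F. J. Wu (1988). Resampling inference with complex survey data. \emph{Journal of the American Statistical Association} 83, 231--241.
\item Xu, H., W. Miao, G. Dhaene, and J. Beyhum (2026). Bootstrap inference in nonlinear panel data models with interactive fixed effects. arXiv:2604.26826.
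\end{list}

\end{document}
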